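# The Separation Margin of Stability Selection: A Sharp Limit for Design Jittering with Any Convex Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability Selection perturbs a regression problem many times and lets the fits vote. Random penalties and noise added to the design have both been proposed to make the vote reject irrelevant variables that violate the irrepresentable condition. We determine how far this idea can go. Suppose that the regression of each variable on the others has coefficients of $\ell_1$ norm at most $A$. Call the worst-case gap between the selection probabilities of relevant and irrelevant variables the margin. We prove that the best possible margin is $(1+o(1))/A$ as $A$ grows, in an explicit range of sparsity and signal strength. The upper bound covers sparse least-squares fits with any random convex penalty and any additive design noise drawn independently of the data. It holds at arbitrarily large sample sizes and for every way of choosing the threshold. A suitably tuned randomised Lasso attains it, including the constant. The proof rests on a scale-free Gaussian inequality for convex functions, which limits how often a convex fit can produce zeros in terms of the bias it puts on the other coefficients.

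**Keywords:** Stability Selection, Variable Selection, Irrepresentable Condition, Design Jittering, Convex Penalties, Randomised Lasso

## 1 Introduction

### 1.1 Problem and approach

The Lasso shrinks the coefficients of the relevant variables, so part of their signal remains in the residual. An irrelevant variable that is correlated with this part is selected. The irrepresentable condition [1] rules out such variables, which Nouraie, Zhu and Muller [2] call *confounders*.

One remedy is to perturb the fit and count how often each variable survives. Meinshausen and Bühlmann [3] perturb the penalty weights. The 2D Stability Selection (2D-SS) of [2] adds noise to the design, which is called *jittering*. That paper asks whether confounders can be rejected when their identity is unknown. It shows that jittering helps for some designs and harms others. Its guarantees for the aggregated procedure depend on a gap $\gamma$ between the selection frequencies of relevant and irrelevant variables (its Assumption 1).

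We ask how large a gap *any* such perturbation can guarantee. There are many choices. The noise may be non-Gaussian or correlated across columns, and the penalty may couple the coefficients in any convex way. One might hope that some choice gives a constant gap on all well-conditioned designs, so that a bounded number of fits would separate the two groups.

No choice does. Let $\Sigma$ be the covariance matrix of the variables, let $\omega_k$ be the population coefficient vector in the regression of variable $k$ on all the others, and put
$$
A(\Sigma)=\max_k\|\omega_k\|_1=\max_k\sum_{j\ne k}\frac{|(\Sigma^{-1})_{kj}|}{(\Sigma^{-1})_{kk}} .
$$
This is the irrepresentable statistic of a variable against all the rest. We show that the best gap over well-conditioned designs with $A(\Sigma)\le A$ is asymptotically $1/A$.

### 1.2 Contributions

*(i) A limit for all convex schemes.* Every sparse scheme built from subsampling, additive design noise and a random convex penalty has margin at most $(1+o(1))/A$ (Theorem 1). The penalty need not be separable, symmetric, homogeneous or finite. The gap is measured within a single model, so a data-driven threshold cannot avoid the bound (Corollary 1).

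*(ii) Attainment.* A randomised Lasso that heavily penalises a random fraction of about $1/A$ of the variables has margin $(1-o(1))/A$. It recovers the support from $O(A\log p)$ fits at the explicit threshold $1-1/(2A)$ (Theorem 2). It adds no noise to the design, so jittering cannot improve the optimal margin to first order.

*(iii) An inequality.* Proposition 1 bounds the curvature of a convex function, divided pointwise by a measure of its slope, under a Gaussian scale mixture. The bound depends neither on the dimension nor on the size of the function. This is what allows an exact constant without any structure on the penalty.

### 1.3 Motivating example

The following population calculation explains the answer. It is not used in the proofs.

Take $d$ uncorrelated, standardised relevant variables with positive coefficients, and one confounder $k$ that has covariance $A/d$ with each. Give variable $j$ the $\ell_1$ weight $w_j$ and jitter of variance $\delta_j^2$. In the population, the jitter is a ridge term [2, 4]. A fit $b$ with $b_j>0$ for all relevant $j$ can have $b_k=0$ only if
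$$
w_k\ \ge\ \frac Ad\sum_{j=1}^d\big(w_j+\delta_j^2b_j\big).
$$
With equal weights and $A>1$, this fails at every noise level. With unequal weights, the confounder needs $A$ times the average weight. By Markov's inequality, at most a fraction of about $1/A$ of the variables can have that much. A scheme that does not know $k$ therefore excludes it in at most about that fraction of such fits.

A general convex penalty has no weights. The protection that it gives against one variable can depend on all the other fitted coefficients, and it can vary over many orders of magnitude. Theorem 1 shows that this freedom gains nothing.

### 1.4 Related work

*Stability and perturbation.* The closest earlier result is Theorem 2 of [3]. It proves consistency of the randomised Lasso under sparse eigenvalue conditions, for thresholds sufficiently close to one. Our attaining scheme is theirs, with a different tuning and analysis. Bach [5] obtains consistency in fixed dimension by intersecting bootstrapped supports. Shah and Samworth [6] bound the number of selected variables that have low selection probability, a group that need not contain the confounders. Beinrucker, Dogan and Blanchard [7] also subsample the variables. To our knowledge, no earlier work bounds the margin over all perturbations or identifies its optimal value.

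*Noise and regularisation.* The link between input noise and ridge regression is due to Bishop [4]. Jia and Yu [8] give the irrepresentable condition for the elastic net, and [2] determines the noise levels at which it holds when the relevant variables are uncorrelated. These results concern a given design and coefficient vector. Ours concerns what one scheme can guarantee over a class.

*Lower bounds.* Faletto and Bien [9] show that highly correlated proxies split the vote. Our hard designs are close to orthogonal. The preprint [10] limits the reproducibility of arbitrary selectors through statistical near-ties. Our class is statistically easy in the range of Corollary 2, where multi-stage convex relaxation recovers the support [11]. Celentano and Montanari [12] prove barriers for general convex penalties, but for estimation error under independent designs.

### 1.5 Organisation of the paper

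Section 2 defines the schemes, develops the two tools and states the results. Section 3 discusses their use and their limits. The two theorems are proved in the appendices. The paper contains no numerical study.

## 2 Methodology

**Setting.** We observe $n$ independent copies of $(x,y)$, where $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ and $y=x^\top\beta+\varepsilon$, with independent $\varepsilon\sim\mathcal N(0,\sigma^2)$. Let $S=\operatorname{supp}(\beta)$. For $s<p$, the class $\mathcal P(s,A,a)$ consists of the models with
$$
\tfrac14I_p\preceq\Sigma\preceq4I_p,\quad A(\Sigma)\le A,\quad \tfrac12\le\sigma^2\le1,\quad 1\le|S|\le s,\quad \min_{j\in S}|\beta_j|\ge a .
$$
We write $\|\cdot\|$ for the Euclidean norm and $C$ for universal constants.

**Procedure.** A *scheme* consists of a subsample size $m\le n$ and the joint law of a matrix $W\in\mathbb R^{m\times p}$ and a lower semicontinuous convex function $R:\mathbb R^p\to[0,\infty]$ with $R(0)=0$. One fit draws $m$ distinct rows and the pair $(W,R)$, independently of the data. Writing $(X,Y)$ for the subsample, it computes
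$$
\hat b=\arg\min_b\Big\{\tfrac12\|Y-(X+W)b\|^2+R(b)\Big\},\qquad \hat S=\operatorname{supp}(\hat b). \tag{1}
$$
We require a unique minimiser for Lebesgue-almost every $(X,Y)$. The scheme may be tuned to $(n,p,s,A,a)$.

This definition includes Stability Selection at a fixed penalty level, the randomised Lasso and random subsets of variables. It also includes 2D-SS as analysed in [2], together with its elastic-net counterparts. A weighted grid of noise levels is simply a mixture law for $W$.

A scheme is *$(q,\alpha)$-sparse* if $\mathbb P(|\hat S|>q)\le\alpha$ in every model of the class. For $q\ge p$ this is no restriction.

**Margin.** Let $f_j=\mathbb P(j\in\hat S\mid\text{data})$ be the selection frequency and $p_j=\mathbb Ef_j$ the selection probability. The *margin* of the scheme is
$$
\gamma=\inf_{\mathcal P(s,A,a)}\Big(\min_{j\in S}p_j-\max_{k\notin S}p_k\Big).
$$

### 2.1 How a Convex Fit Excludes a Variable

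Fix $(X,W,R)$, and let $V(Y)$ be the infimum in (1). It is the Moreau envelope of the closure of the convex function $v\mapsto\inf\{R(b):(X+W)b=v\}$. Hence $V$ is convex and differentiable, and both $r=\nabla V$ and $Y\mapsto Y-r(Y)$ are $1$-Lipschitz [13]. Every minimiser has residual $r(Y)$. Since $r(0)=0$, we have $\|r(Y)\|\le\|Y\|$.

The same statements hold for the *$k$-restricted problem*, in which $b_k=0$ is imposed. That problem does not involve the column $X_k$.

**Lemma 1.**

(a) *For almost every $Y$, the Jacobian $r'(Y)$ exists and has the following property. If $Y-r(Y)$ lies in the span of a set of columns of $X+W$, and $\Pi$ is the orthogonal projection onto that span, then $r'(Y)\succeq I_m-\Pi$.*

(b) *Fix $(X_{-k},Y,W,R)$ and let $r$ be the residual of the $k$-restricted problem. There is an interval $J$, possibly empty and not depending on $X_k$, such that (1) has a minimiser with $b_k=0$ if and only if $X_k^\top r\in J$. In that case the full and restricted residuals agree.*

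*Proof.* (a) Almost everywhere, $r'$ exists, is symmetric and lies between $0$ and $I_m$. For a fixed set of columns, the Lipschitz map $(I_m-\Pi)(Y-r(Y))$ has derivative zero at almost every point of its zero set. At such points $I_m-r'=\Pi(I_m-r')\Pi\preceq\Pi$. There are finitely many sets of columns.

(b) If the restricted problem has no minimiser, take $J=\emptyset$. Otherwise fix a restricted minimiser $b$. The full problem has a minimiser that vanishes at $k$ exactly when $b$ is a full minimiser, that is, when $(X+W)^\top r\in\partial R(b)$. This condition involves $X_k$ only through $X_k^\top r$, and $\partial R(b)$ is convex. ∎

We call $X_k^\top r$ the *score* of variable $k$. A confounder's score is a linear combination of the scores of the relevant variables, plus noise. To reject it, a scheme needs an interval $J$ that is long compared with those scores. By part (a), long intervals force curvature on $V$. The next result limits that curvature.

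### 2.2 A Gaussian Inequality for Convex Functions

Let $\nu(d\kappa)=\frac12e^{-\kappa/2}d\kappa$ be the $\chi^2_2$ law.

**Proposition 1.** *Let $U:\mathbb R^d\to\mathbb R$ be convex with Lipschitz gradient. Let $\zeta\sim\mathcal N(0,I_d)$, and let $\log h$ be independent of $\zeta$ and uniform on an interval of length $\Lambda$. Put $g=\nabla U(h\zeta)$ and $H=h\nabla^2U(h\zeta)$. For $\kappa,u>0$ define*
$$
\Theta(\zeta,g)=\big((\zeta^\top g)^2+\kappa\|g\|^2+u^2\big)^{1/2},\qquad
Q(\kappa,u)=\kappa^{-1}\,\mathbb E\operatorname{tr}\big(\nabla_g^2\Theta\;H\big).
$$
*The trace is nonnegative, and for all $u,\kappa_0>0$,*
$$
Q(1,u)\le2+\frac2\Lambda,\qquad \int_{\kappa_0}^\infty Q(\kappa,u)\,\nu(d\kappa)\le1+\frac2{\kappa_0\Lambda}. \tag{2}
$$

*Proof.* The function $\Theta$ is convex in $g$, so both matrices in the trace are positive semidefinite. Put $F=\zeta^\top g/\Theta\in[-1,1]$. Since $\nabla_g\Theta=\kappa g/\Theta+F\zeta$,
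$$
\operatorname{tr}(\nabla_g^2\Theta\,H)=\kappa\operatorname{tr}\big(\partial_g(g/\Theta)\,H\big)+(\nabla_gF)^\top H\zeta .
$$
The last term is the derivative of $F(\zeta,\nabla U(h\zeta))$ with respect to $\log h$. Its expectation is therefore at most $2/\Lambda$.

For fixed $h$, the field $\zeta\mapsto g/\Theta$ is bounded and locally Lipschitz, and its derivative grows at most polynomially. Gaussian integration by parts [14] gives
$$
\mathbb EF=\mathbb E\operatorname{div}(g/\Theta)=\mathbb E\Big[\operatorname{tr}\big(\partial_g(g/\Theta)H\big)-\frac{(\zeta^\top g)\|g\|^2}{\Theta^3}\Big].
$$
The fraction equals $-2\partial_\kappa F$. Hence
$$
Q(\kappa,u)\le\mathbb E[F-2\partial_\kappa F]+\frac2{\kappa\Lambda}.
$$
At $\kappa=1$ the expression in brackets is at most $2$, which gives the first bound. For the second, note that $\frac12e^{-\kappa/2}(F-2\partial_\kappa F)=-\partial_\kappa(e^{-\kappa/2}F)$. Its integral over $[\kappa_0,\infty)$ is at most $1$. ∎

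### 2.3 The Limit on the Margin

**Theorem 1 (Upper bound for every convex scheme).** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Suppose that*
$$
A\ge C_\eta,\qquad C_\eta A^3\le s<p,\qquad q\ge s,\qquad m\ge C_\eta\,q\log p,\qquad 0<a\le\frac1{A\log A}.
$$
*Then every $(q,\alpha)$-sparse scheme satisfies*
$$
\gamma\le\frac{1+\eta}{A}+\alpha .
$$

The proof is in Appendix A. The conditions put no upper bound on $m$. The coefficients may stay fixed while $m\to\infty$, so every relevant variable may lie arbitrarily many standard errors from zero.

**Corollary 1 (Any threshold rule).** *Under the conditions of Theorem 1, let $\hat f_j$ be the fraction of $B$ fits that select variable $j$. The fits may be dependent and may come from different $(q,\alpha)$-sparse schemes with subsample size $m$. If*
$$
\min_{j\in S}\hat f_j-\max_{k\notin S}\hat f_k\ge t
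$$
*with probability at least $1-\delta$ in every model of the class, where $t\in(0,1]$, then*
$$
t\le(1+\eta)/A+\alpha+2\delta .
$$
*If thresholding the $\hat f_j$ recovers $S$ with probability at least $1-\delta$ in every model, then $1/B$ obeys the same bound, however the threshold is chosen.*

*Proof.* The expectations $\mathbb E\hat f_j$ are the selection probabilities of the mixture of the $B$ schemes, which is $(q,\alpha)$-sparse. The empirical gap is never below $-1$, so the mixture has margin at least $(1-\delta)t-\delta\ge t-2\delta$. Recovery by thresholding requires an empirical gap of at least $1/B$. ∎

The first claim holds for the frequencies $f_j$ too, by the same argument. It therefore bounds the constant in Assumption 1 of [2].

**Remark 1 (The hard designs).** The models in the proof are drawn from a distribution that depends on neither the scheme nor $m$. They are block diagonal, and they can be taken arbitrarily close to $I_p$ in operator norm. They also satisfy $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty\le A$, where $\|\cdot\|_\infty$ is the largest absolute row sum. Theorem 1 thus remains true if the classical irrepresentable constant is bounded by $A$ as well.

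**Remark 2 (Eigenvalue conditions alone).** Drop the restriction on $A(\Sigma)$ and suppose that $a\le1/(s^{1/3}\log s)$. Applying Theorem 1 with $A$ a small multiple of $s^{1/3}$ gives $\gamma\le Cs^{-1/3}+\alpha$. Bounded eigenvalues alone do not give a constant margin.

### 2.4 A Scheme That Attains the Limit

Fix $\eta\in(0,1/20]$. Take $W=0$ and
$$
R(b)=\sum_jw_j|b_j|,\qquad w_j=\lambda\Big(1+\frac A\eta\chi_j\Big),\qquad \lambda=C_0\sqrt{m\log p}, \tag{3}
$$
where the $\chi_j$ are independent Bernoulli variables with mean $\pi_0=(1-2\eta)/A$, and $C_0$ is a large universal constant. This is a randomised Lasso [3]. Its solution is almost surely unique [15].

**Theorem 2 (Attainment).** *There are constants $C_\eta$ and $C_\eta'$ with the following property. Suppose that $C_\eta\le A\le s<p$, put $q=\lceil C_\eta(sA+A^2\log p)\rceil$, and assume*
$$
m\ge C'_\eta\,q\log p,\qquad a\ge C_\eta'A\sqrt{\log p/m}.
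$$
*Then the following hold for scheme (3).*

(a) *It is $(q,p^{-2})$-sparse, and $\gamma\ge(1-6\eta)/A$.*

(b) *In every model of the class, with probability at least $1-p^{-2}$ over the data,*
$$
\min_{j\in S}f_j\ge1-\frac{2\eta}A,\qquad \max_{k\notin S}f_k\le1-\frac{1-4\eta}A .
$$

(c) *With $B\ge CA\log p$ independently drawn fits, the threshold $1-1/(2A)$ recovers $S$ with probability at least $1-2p^{-2}$.*

The proof is in Appendix B. Its treatment of the irrelevant variables uses neither exchangeability nor the lower bound on $a$.

**Corollary 2 (The optimal margin).** *When the conditions of both theorems hold, the supremum $\gamma^*$ of the margin over all $(q,p^{-2})$-sparse schemes satisfies*
$$
\frac{1-6\eta}A\le\gamma^*\le\frac{1+2\eta}A .
$$

*Proof.* Combine the theorems and use $p^{-2}\le\eta/A$. ∎

Once $A$, $s$, $p$ and $a$ meet the requirements of Theorem 1 and $A$ is large enough, all the remaining conditions hold for every sufficiently large $m$. They allow $p\gg n$.

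## 3 Discussion

### 3.1 Summary of the findings

Voting over perturbed convex fits can work without the irrepresentable condition, but the size of the violation still governs the result. A statistic of size $A$ leaves a worst-case gap of about $1/A$, and no additive noise or convex penalty drawn independently of the data does better.

The simulations in [2] suggest that the benefit of isotropic jitter comes from its ridge effect. Our results address the corresponding worst-case question. Additive noise is unnecessary for the optimal margin. Variety among the fits is necessary, since consistent recovery needs at least about $A$ of them. This is compatible with the gains that [2] establishes for particular designs.

### 3.2 Practical use

Under the optimal scheme, a confounder may be selected in nearly every fit. What distinguishes it from a relevant variable is that it is occasionally dropped. The informative quantity is therefore the frequency of *non*-selection, and the number of fits must be large enough to resolve it. The probability $\pi_0$, the heavy penalty weight and the threshold should be chosen together, as in Theorem 2.

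### 3.3 Limitations and future work

The constant is sharp as $A\to\infty$. The values of $C_\eta$ in the proof are too large to give numerical guidance for small $A$. We have not shown that the conditions $s\ge C_\eta A^3$ and $a\le1/(A\log A)$ are needed, or that the exponent in Remark 2 is optimal.

The analysis assumes Gaussian rows, squared loss and sparse fits. It does not cover bootstrap multiplicities or perturbations computed from the data, such as cross-validation, size-matched paths and empirical re-standardisation. Some restriction of this kind is necessary, because repeated data-dependent reweighting escapes the bound [11]. An open intermediate case is noise that depends on $\Sigma$ but not on the response, as in the direction-aware jittering suggested in [2].

## Appendix A: Proof of Theorem 1

It suffices to prove the bound with $C\eta$ in place of $\eta$, for $\eta$ below a small universal constant. Throughout, $A$ and $m/(q\log p)$ are large in terms of $\eta$. Put
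$$
d=\Big\lceil\frac{A^2}\eta\Big\rceil,\quad N=\Big\lceil\frac A\eta\Big\rceil,\quad \mu=(1-\eta)\sqrt{\frac\pi2}\,\frac Ad,\quad z=2\sqrt{\log A},\quad y_*=\frac{\eta m}4 .
$$
Then $Nd\le s$ and $Na^2\le1/8$. A standard normal variable exceeds $z$ in absolute value with probability at most $2A^{-2}$.

**Step 1: a chain of models.** Fix $N$ disjoint blocks of $d$ variables each. The *raw law* of the parameters of a block $T$ is as follows. Choose $k$ uniformly in $T$ and put $T'=T\setminus\{k\}$. Independently, draw

- $\zeta$ and $\xi$, standard Gaussian vectors indexed by $T'$;
- $\rho$, uniform on $[-1,1]$;
- $\log h$, uniform on $[\log(d/\eta),\ \log(d/\eta)+\eta^{-3}]$.

Set $\omega=\mu(\rho\zeta+\sqrt{1-\rho^2}\,\xi)$. Call the parameters *admissible* if
$$
\|\omega\|_1\le A,\qquad\|\omega\|^2\le2\eta,\qquad\|\zeta\|^2\le2d,\qquad\min_{j\in T'}|h\zeta_j|>1 .
$$
Since $\omega\sim\mathcal N(0,\mu^2I_{d-1})$, the first three conditions hold with probability tending to one as $A\to\infty$. The last fails with probability at most $\eta$, by a union bound. Admissibility therefore has probability at least $1-2\eta$.

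Draw the parameters of the $N$ blocks independently, each conditioned to be admissible. Independently, draw $\sigma_*^2$ uniformly on $[3/4,1]$. Let $e_1,\dots,e_N$ and the variables $x_j$ with $j\notin\{k_1,\dots,k_N\}$ be independent standard normal. Extend each $\zeta_l$ and $\omega_l$ by zeros. For $0\le i\le N$, define the model $P_i$ by
$$
x_{k_l}=\omega_l^\top x+e_l\quad(1\le l\le N),\qquad
y=\sum_{l=1}^Nh_l\zeta_l^\top x+a\sum_{l\le i}e_l+\varepsilon,
$$
with noise variance $\sigma_*^2-ia^2$.

Each $P_i$ belongs to $\mathcal P(s,A,a)$, for three reasons.

- A block is the image of a standard Gaussian vector under a matrix within $\|\omega\|\le1/2$ of the identity. This gives the eigenvalue bounds.
- The precision matrix of a block has entry $1$ at $(k,k)$, entries $-\omega_j$ at $(k,j)$, and submatrix $I+\omega\omega^\top$ on $T'$. Its diagonal entries are at least $1$. Its off-diagonal absolute row sums are $\|\omega\|_1\le A$ for row $k$, and at most $|\omega_j|(1+A)\le A$ for row $j$.
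- Variable $k_l$ has coefficient $a$ if $l\le i$, and $0$ otherwise. The other coefficients in its block are $h\zeta_j-a\omega_j$ or $h\zeta_j$, and exceed $a$ in absolute value. Variables outside the blocks are irrelevant.

Let $M_i$ be the largest selection probability of an irrelevant variable under $P_i$. Then
$$
p_{k_i}(P_i)-p_{k_i}(P_{i-1})\ge M_i+\gamma-M_{i-1}.
$$
Summing over $i$ and averaging over the parameters gives
$$
\gamma\le\frac1N+\max_{1\le i\le N}\mathbb E\big[p_{k_i}(P_i)-p_{k_i}(P_{i-1})\big]. \tag{4}
$$

**Step 2: coupling two neighbouring models.** Fix $i$ and drop it from the notation for block $i$. The variance $\sigma^2=\sigma_*^2-(i-1)a^2$ is uniform on an interval $\mathcal V\subset[5/8,1]$ of length $1/4$. On a subsample from $P_{i-1}$,
$$
Y=Y_0+hX_{T'}\zeta+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,\sigma^2I_m),
$$
where $Y_0$ is the contribution of the other blocks. The pair $(X_{T^c},Y_0)$ is independent of $X_{T'}$, $\sigma$, $\varepsilon$ and the parameters of $T$.

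With an independent $G\sim\mathcal N(0,I_m)$, define
$$
G_t=\frac t{\sigma^2}\,\varepsilon+\varsigma_tG,\qquad\varsigma_t=(1-t^2/\sigma^2)^{1/2}. \tag{5}
$$
Given $\sigma$, the vector $G_t$ is standard Gaussian. It is independent of $\varepsilon-tG_t$, whose entries have variance $\sigma^2-t^2$. Thus the columns
$$
X_k^0=X_{T'}\omega+G,\qquad X_k^1=X_{T'}\omega+G_a
$$
complete the same $(X_{-k},Y)$ to subsamples from $P_{i-1}$ and $P_i$, respectively.

Use the same $(W,R)$ in both fits, and take $r$ and $J$ from Lemma 1(b). The expectation in (4) is at most $\mathbb P(\mathcal E)$, where
$$
\mathcal E=\{X_k^{0\top}r\in J,\ \ X_k^{1\top}r\notin J\}.
$$
Let $\mathcal F$ be generated by $(k,h,\zeta,\sigma,X_{-k},Y_0,\varepsilon,W,R)$. Both $r$ and $J$ are $\mathcal F$-measurable.

**Step 3: a regularity event.** Put $D=\varepsilon^\top r/\sigma^2$. Let $\mathcal G\in\mathcal F$ be the event on which the restricted problem has a minimiser with at most $q$ nonzero entries, $\min_{j\in T'}|h\zeta_j|>1$, and
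$$
\tfrac12\sqrt m\le\|r\|\le A^4\sqrt m,\qquad|D-m|\le\eta m+2z\|r\|. \tag{6}
$$
We claim that
$$
\mathbb P(\mathcal E\setminus\mathcal G)\le\alpha+CA^{-2}. \tag{7}
$$
On $\mathcal E$, the fit under $P_{i-1}$ is a restricted minimiser, so the sparsity requirement costs at most $\alpha$. By admissibility, $\operatorname{Var}(y)\le C_\eta A^7$. Hence $\|r\|\le\|Y\|\le A^4\sqrt m$, except with probability $A^{-2}$.

For the other two inequalities, condition on all the generators of $\mathcal F$ except $\varepsilon$. Put $\bar Y=Y-\varepsilon$, which is now fixed, and $L=q\log p$. By $\chi^2$ tail bounds and a union bound over at most $p^{2q}$ choices, the following hold except with probability $CA^{-2}$:

- $|\|\varepsilon\|^2/\sigma^2-m|\le\eta m/2$;
- the projection of $\varepsilon$ onto the span of $\bar Y$ and any $2q$ or fewer columns of $(X+W)_{-k}$ has squared norm at most $CL$.

For a $q$-sparse minimiser, $r-\varepsilon$ lies in such a span. Thus $\|r\|^2\ge\|\varepsilon\|^2-CL\ge m/4$.

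Next, consider the noise vectors of squared norm at most $2m$ for which a $q$-sparse restricted minimiser exists. If there are none, there is nothing to prove. Otherwise fix one of them, and let $\hat Y_*$ be its fitted vector. If $\varepsilon$ is another, its fitted vector $\hat Y=Y-r$ satisfies $\|\hat Y-\hat Y_*\|\le3\sqrt m$, by the Lipschitz property. Write
$$
\varepsilon^\top r-\|\varepsilon\|^2=\varepsilon^\top(\bar Y-\hat Y_*)+\varepsilon^\top(\hat Y_*-\hat Y).
$$
The last term is at most $C\sqrt{Lm}$ in absolute value, by the projection bound. The vector $\bar Y-\hat Y_*$ is fixed. So, except with probability $2A^{-2}$, the first term on the right is at most
$$
z\|\bar Y-\hat Y_*\|\le z(\|r\|+5\sqrt m)
$$
in absolute value. Since $z^2\le L$ and $m/L$ is large, this gives (6) and proves (7).

From now on, the parameters of block $T$ follow their raw law. This changes upper bounds on probabilities by a factor of at most $(1-2\eta)^{-1}$, and it makes $(\rho,\xi,G)$ independent of $\mathcal F$ given $k$.

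**Step 4: the intervals are short on average.** Define the $\mathcal F$-measurable quantities
$$
g'=X_{T'}^\top r,\qquad\ell=\zeta^\top g',\qquad\theta_\kappa=(\ell^2+\kappa\|g'\|^2)^{1/2},
$$
$$
K_{\kappa,u}(y)=\frac{\theta_\kappa^2+u^2}{\big(\sqrt{\theta_\kappa^2+u^2}+\sqrt{\kappa+1}\,|y|\big)^3}.
$$
Put $J_*=J\cap[-y_*,y_*]$ and $\mathcal G_*=\mathcal G\cap\{z\|r\|\le y_*\}$, and let
$$
\mathcal K(\kappa,u)=\mathbb E\Big[1_{\mathcal G_*}\int_{J_*}K_{\kappa,u}(y)\,dy\Big].
$$
We prove that, for every $u>0$,
$$
\int_{\eta^2}^\infty\mathcal K(\kappa,u)\,\nu(d\kappa)\le(1+C\eta)\frac{\sqrt{2\pi}}d,\qquad\mathcal K(1,u)\le\frac Cd . \tag{8}
$$

*An auxiliary experiment.* Keep $(X_{T^c},Y_0,W,R,h)$ as before. Let all $d$ columns of $X_T$ be independent standard Gaussian, and let $\bar\zeta\sim\mathcal N(0,I_d)$. Draw $\sigma_0^2$ uniformly from the interval $\mathcal V$ extended to the left by $\eta^2$, and draw $\varepsilon_0\sim\mathcal N(0,\sigma_0^2I_m)$. Set
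$$
Y=Y_0+hX_T\bar\zeta+\varepsilon_0,\qquad U(b)=V(Y_0+\varepsilon_0+X_Tb).
$$
Given everything except $(\bar\zeta,h)$, Proposition 1 applies to $U$ with $\Lambda=\eta^{-3}$. Almost surely, $g=X_T^\top r(Y)$ and $H=hX_T^\top r'(Y)X_T$. Let $\bar Q(\kappa,u)$ be the average of $Q(\kappa,u)$ over the conditioning variables. It also satisfies (2).

*Change of variables.* For a fixed $k\in T$, put
$$
t=h\bar\zeta_k,\qquad\zeta=\bar\zeta_{T'},\qquad\varepsilon=tX_k+\varepsilon_0,\qquad\sigma^2=\sigma_0^2+t^2 .
$$
The map $(t,\sigma_0^2)\mapsto(t,\sigma^2)$ has Jacobian one. Given $h$, the density of $(t,\sigma^2)$ on $[-\eta,\eta]\times\mathcal V$ is therefore at least
$$
\frac{1-C\eta}{h\sqrt{2\pi}}\cdot\frac1{|\mathcal V|}. \tag{9}
$$
Given $(h,t,\sigma^2)$, the other generators of $\mathcal F$ have the same law as in the main experiment given $(k,h,\sigma^2)$. Moreover $X_k=G_t$, as in (5). We can thus define $r$, $J_*$ and $\mathcal G_*$ for this $k$ exactly as before.

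*Curvature from an exclusion.* Let $\mathcal B_k$ be the event that $|t|\le\eta$, $\sigma^2\in\mathcal V$, $\mathcal G_*$ holds and $X_k^\top r\in J_*$. These events are disjoint as $k$ varies, because $\mathcal G_*$ requires $|h\bar\zeta_j|>1$ for all $j\ne k$.

On $\mathcal B_k$, the full and restricted residuals agree. On $\mathcal G_*$, choose by a fixed rule at most $q$ columns of $(X+W)_{-k}$ whose span contains $Y-r$. Let $\Pi$ project onto the span of these columns, the columns of $X_{T'}$, $\varepsilon$ and $r$. It is $\mathcal F$-measurable and has rank at most $2q+2$. By Lemma 1(a), almost surely on $\mathcal B_k$,
$$
H\succeq hX_T^\top(I_m-\Pi)X_T .
$$
The matrix on the right has only one nonzero entry, namely $h\varsigma_t^2\|(I_m-\Pi)G\|^2$ in position $(k,k)$.

As a function of $y=g_k$,
$$
\Theta^2=(\kappa+\bar\zeta_k^2)y^2+2\ell\bar\zeta_ky+\theta_\kappa^2+u^2 .
$$
Since $|\bar\zeta_k|\le1$ and $|\ell|\le\theta_\kappa$,
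$$
\frac{\partial^2\Theta}{\partial y^2}=\frac{(\kappa+\bar\zeta_k^2)(\theta_\kappa^2+u^2)-\ell^2\bar\zeta_k^2}{\Theta^3}\ge\kappa K_{\kappa,u}(y).
$$
Consequently, on $\mathcal B_k$,
$$
\kappa^{-1}\operatorname{tr}(\nabla_g^2\Theta\,H)\ge h\,\varsigma_t^2\|(I_m-\Pi)G\|^2\,K_{\kappa,u}(G_t^\top r). \tag{10}
$$

*Integration.* Condition on $\mathcal F$. The vector $(I_m-\Pi)G$ is independent of $G^\top r$, and
$$
\varsigma_t^2\,\mathbb E\|(I_m-\Pi)G\|^2\ge(1-C\eta)m .
$$
On $\mathcal G_*$ we have $|D-m|\le2\eta m$, and $|G^\top r|\le y_*$ with conditional probability at least $1-\eta$. For such a value of $G^\top r$, consider the map
$$
t\mapsto G_t^\top r=tD+\varsigma_tG^\top r,\qquad|t|\le\eta .
$$
It is increasing, its derivative is at most $(1+C\eta)m$, and its range contains $[-y_*,y_*]$. Hence
$$
\int_{-\eta}^{\eta}(1_{J_*}K_{\kappa,u})(G_t^\top r)\,dt\ge\frac{1-C\eta}m\int_{J_*}K_{\kappa,u}(y)\,dy .
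$$
Combine this with (9) and (10); the factors $h$ and $m$ cancel. Sum over the disjoint events $\mathcal B_k$, and use that the trace is nonnegative elsewhere. Since $k$ is uniform in the main experiment,
$$
\bar Q(\kappa,u)\ge\frac{1-C\eta}{\sqrt{2\pi}}\,d\,\mathcal K(\kappa,u).
$$
Now (8) follows from (2) with $\kappa_0=\eta^2$.

**Step 5: the confounder's score is spread out.** Return to the main experiment and condition on $\mathcal F$. The score is
$$
X_k^{0\top}r=\mu\big(\rho\ell+\sqrt{1-\rho^2}\,\xi^\top g'\big)+G^\top r .
$$
In law, $\xi^\top g'=\|g'\|\sqrt\kappa\cos\varphi$, where $\kappa\sim\nu$ and $\varphi$ is an independent uniform angle. By Archimedes' theorem, the point
$$
\big(\rho,\ \sqrt{1-\rho^2}\cos\varphi,\ \sqrt{1-\rho^2}\sin\varphi\big)
$$
is uniform on the unit sphere, and its projection on any unit vector is uniform on $[-1,1]$. Given $\kappa$, the first term of the score is therefore uniform on $[-\mu\theta_\kappa,\mu\theta_\kappa]$.

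Put $v=\mu\theta_1+\|r\|$. The conditional density of the score is at most
$$
\min\Big\{\frac1{2\mu}\int_0^\infty\frac{\nu(d\kappa)}{\theta_\kappa},\ \frac1{\|r\|}\Big\}\le\frac Cv, \tag{11}
$$
where we used $\theta_\kappa\ge\min(1,\sqrt\kappa)\,\theta_1$. Also $\nu(\kappa>z^2)=A^{-2}$. So, except with probability $3A^{-2}$,
$$
|G^\top r|\le z\|r\|\qquad\text{and}\qquad|X_k^{0\top}r|\le zv. \tag{12}
$$

**Step 6: combining the bounds.** We bound the probability that $\mathcal E$, $\mathcal G$ and (12) all hold, in three $\mathcal F$-measurable cases.

*Case 1: $zv>y_*$.* By (5), (6) and (12), the two scores differ by at most $a(2m+3z\|r\|)$. On $\mathcal E$, the first score lies within this distance of an endpoint of $J$. By (11), this has probability at most
$$
Ca(m+z\|r\|)/v\le Caz/\eta\le\eta/A .
$$
The last inequality uses $a\le1/(A\log A)$.

In the other two cases $zv\le y_*$. Then $\mathcal G_*$ holds, and the score lies in $J\cap[-zv,zv]\subset J_*$.

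*Case 2: $zv\le y_*$ and $\theta_1\ge\sqrt A\,\|r\|$.* Let $|y|\le zv$ and $\eta^2\le\kappa\le z^2$. Then $|y|\le2zA^{-1/2}\theta_1$ and $\theta_\kappa\ge\eta\theta_1\ge1/\eta$. For large $A$ this gives $\sqrt{\kappa+1}\,|y|\le\eta\theta_\kappa$, so
$$
K_{\kappa,1}(y)\ge(1-C\eta)/\theta_\kappa .
$$
The other values of $\kappa$ carry at most a fraction $C\eta$ of the integral in (11). For $\kappa>z^2$, this holds because $1/\theta_\kappa$ is nonincreasing. For $\kappa<\eta^2$, it holds because $\theta_{\eta^2\kappa}\ge\eta\theta_\kappa$, which gives
$$
\int_0^{\eta^2}\theta_\kappa^{-1}d\kappa\le\eta\int_0^1\theta_\kappa^{-1}d\kappa .
$$
By (11) and (8), this case contributes at most
$$
\frac{1+C\eta}{2\mu}\int_{\eta^2}^\infty\mathcal K(\kappa,1)\,\nu(d\kappa)\le(1+C\eta)\frac{\sqrt{2\pi}}{2\mu d}\le\frac{1+C\eta}A .
$$

*Case 3: $zv\le y_*$ and $\theta_1<\sqrt A\,\|r\|$.* Let $u$ be the power of two with $\sqrt A\|r\|\le u<2\sqrt A\|r\|$. By (6), $u$ belongs to a fixed set of at most $C\log A$ values. Here $\theta_1\le u$ and $zv\le u$, so $1/\|r\|\le C\sqrt A\,K_{1,u}(y)$ for $|y|\le zv$. Apply (11) and (8) to each possible value of $u$. This case contributes at most
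$$
C\sqrt A\,(\log A)/d\le\eta/A .
$$

Adding the three cases and the exceptional probability in (12) gives $\mathbb P(\mathcal E\cap\mathcal G)\le(1+C\eta)/A$. The same bound, with a larger $C$, holds after conditioning on admissibility. Together with (7), (4) and $1/N\le\eta/A$, this yields $\gamma\le(1+C\eta)/A+\alpha$. ∎

## Appendix B: Proof of Theorem 2

Fix a model in the class. For each variable write $X_j=X_{-j}\omega_j+e_j$. The entries of $e_j$ have variance $\tau_j^2\in[1/4,4]$. We have $\|\omega_j\|_1\le A$ and, by the eigenvalue bounds, $\|\omega_j\|^2\le16$.

Put $\tilde\varepsilon_j=\varepsilon+\beta_je_j$. Gaussian regression gives
$$
e_j=\frac{\beta_j\tau_j^2}{\sigma^2+\beta_j^2\tau_j^2}\,\tilde\varepsilon_j+e_j', \tag{13}
$$
where $e_j'$ is independent of $(X_{-j},Y,\chi)$ and has entries of variance at most $4$. Let $r_j$ be the residual of the $j$-restricted problem. It is independent of $e_j'$.

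**Step 1: a good event.** We use two published bounds. Theorem 1 of [16] states that, with probability at least $1-Ce^{-m/C}$, every $b\in\mathbb R^p$ satisfies
$$
\|Xb\|\ge\tfrac14\sqrt m\,\|\Sigma^{1/2}b\|-9\big(\max_j\Sigma_{jj}\log p\big)^{1/2}\|b\|_1 . \tag{14}
$$
Corollary 5.35 of [17] states that a standard Gaussian $m\times l$ matrix has operator norm at most $\sqrt m+\sqrt l+t$, except with probability $2e^{-t^2/2}$.

Combine these with Gaussian, $\chi^2$ and binomial tail bounds. With probability at least $1-p^{-5}$, inequality (14) and all of the following hold:

- $\|X^\top\varepsilon\|_\infty\le\lambda/2$ and $m/3\le\|\varepsilon\|^2\le2m$;
- every submatrix of at most $q+1$ columns of $X$ has operator norm at most $4\sqrt m$;
- $\|e_j\|\le3\sqrt m$ and $|e_j'^\top r_j|\le\lambda\|r_j\|/(2\sqrt m)$ for all $j$;
- $\sum_{j\in S}\chi_j\le2s\pi_0+C\log p$.

Call this event $\mathcal H$. Steps 2–4 take place on $\mathcal H$.

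**Step 2: accuracy and sparsity.** Put $s'=\sum_{j\in S}(w_j/\lambda)^2$, so that $s'\le C\eta^{-2}(sA+A^2\log p)$. Let $\Delta=\hat b-\beta$. Comparing the objective at $\hat b$ and at $\beta$ gives
$$
\tfrac12\|X\Delta\|^2+\tfrac\lambda2\|\Delta\|_1\le2\lambda\sqrt{s'}\,\|\Delta\| .
$$
Thus $\|\Delta\|_1\le4\sqrt{s'}\|\Delta\|$, and (14) yields $\|X\Delta\|\ge\sqrt m\|\Delta\|/16$. It follows that $\|X\Delta\|\le64\lambda\sqrt{s'/m}$. For large $C_\eta'$,
$$
\|X\Delta\|\le\sqrt m/100,\qquad\|\Delta\|\le1/100,\qquad\|Y-X\hat b\|\le2\sqrt m . \tag{15}
$$
The same argument applies to the $k$-restricted fit for each $k\notin S$.

Every selected variable satisfies $|X_j^\top X\Delta|\ge\lambda/2$. If $q+1$ variables were selected, then
$$
(q+1)\lambda^2/4\le16m\|X\Delta\|^2\le Cs'\lambda^2,
$$
which is false for large $C_\eta$. Hence $|\hat S|\le q$.

**Step 3: irrelevant variables.** Put $Z_j=\sum_{l\ne j}|\omega_{jl}|\chi_l$. The restricted optimality conditions give $|X_l^\top r_j|\le w_l$ for $l\ne j$. Therefore
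$$
|X_j^\top r_j-e_j^\top r_j|\le\lambda A(1+Z_j/\eta). \tag{16}
$$
For $k\notin S$ we have $e_k=e_k'$, so $|e_k^\top r_k|\le\lambda$. If $\chi_k=1$ and $Z_k\le1-\eta$, then (16) gives
$$
|X_k^\top r_k|\le\lambda+\lambda A/\eta=w_k ,
$$
and variable $k$ is not selected.

**Step 4: relevant variables.** Suppose that $j\in S$ is not selected. Then $r_j=\varepsilon-X\Delta$ and $|\beta_j|\le\|\Delta\|$. By (15), $r_j$ is within $\sqrt m/100$ of $\varepsilon$, and $\tilde\varepsilon_j$ is within $3\sqrt m/100$ of $\varepsilon$. Hence $\tilde\varepsilon_j^\top r_j\ge m/4$, and (13) gives
$$
|e_j^\top r_j|\ge am/32-\lambda .
$$
On the other hand, $|X_j^\top r_j|\le w_j$ and (16) give
$$
|e_j^\top r_j|\le\lambda A(3+Z_j)/\eta .
$$
For large $C_\eta'$, these two bounds are incompatible when $Z_j\le1+4/\sqrt\eta$. So $j$ is selected whenever this inequality holds.

**Step 5: frequencies.** The variable $Z_j$ is independent of $\chi_j$ and of the data. Its mean is at most $1-2\eta$ and its variance is at most $16\pi_0$. For $A\ge16/\eta^3$, Chebyshev's inequality gives
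$$
\mathbb P(Z_j>1-\eta)\le\eta,\qquad\mathbb P(Z_j>1+4/\sqrt\eta)\le\eta\pi_0 .
$$
Put $\delta=\mathbb P(\mathcal H^c\mid\text{data})$. Steps 3 and 4 imply that, simultaneously for all $j\in S$ and $k\notin S$,
$$
f_j\ge1-\eta\pi_0-\delta,\qquad f_k\le1-(1-\eta)\pi_0+\delta .
$$
We have $\mathbb E\delta\le p^{-5}$ and $\eta\pi_0\ge p^{-2}$. Taking expectations gives the margin in (a), and Step 2 gives the sparsity. By Markov's inequality, $\delta\le\eta\pi_0$ with probability at least $1-p^{-2}$, which proves (b).

On the event in (b), one fit drops a given relevant variable with conditional probability at most $0.1/A$. It drops a given irrelevant variable with conditional probability at least $0.8/A$. By Chernoff's inequality, each count of non-selections falls on the wrong side of $B/(2A)$ with probability at most $e^{-B/(CA)}$. A union bound over the $p$ variables proves (c). ∎
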